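# Cost and memory needed to sharpen the constraint of a driven process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process conditioned on a rare value $a$ of a time average $A_T$ is represented at long times by the driven process, an optimal control of cost $I(a)$ that respects the constraint up to fluctuations of order $T^{-1/2}$. We study the additional cost of reducing these fluctuations with a controller that depends arbitrarily on time and on the current state, but carries only $M$ memory states from one unit of time to the next. The processes considered are uniformly mixing. For nondegenerate increments with Gaussian tails, as in finite Markov chains and elliptic diffusions on a torus, removing a fraction $\delta$ of the variance costs at least $c\,\delta^4/M^2$ per unit time. This order is attained when $\delta$ is bounded away from $1$ and $M\delta$ is large enough. On finite chains, time-homogeneous controllers pay at least $c\,\delta^2/M^2$, and so are not optimal for small $\delta$ in that range. For lattice observables of rank $r$, reducing the fluctuations to $o(T^{-1/2})$ costs $(\lambda_*+o(1))M^{-2/r}$ as $M\to\infty$, with an explicit constant $\lambda_*$.

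## I. Introduction

We study in this paper how closely a controlled Markov process can reproduce a large deviation constraint. Our starting point is the work of Chetrite and Touchette [1] on a Markov process $X_t$ conditioned on the value $a$ of a time average $A_T$. They show that the *driven process*, which describes this conditioning at long times [2,3], solves a control problem. Among the controls that make $a$ typical, it has the smallest relative entropy per unit time, and this cost is the rate function $I(a)$.

The driven process satisfies the constraint only softly: its observable has a variance of about $\sigma^2/T$, whereas that of the conditioned process has none. It is also remarked in [1] that the conditioned process does not seem to be Markovian at finite $T$, even with a time-dependent generator. This raises the question of how far the control representation can be improved. What does it cost, beyond $I(a)$, to remove some or all of the remaining fluctuations?

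With unlimited memory it costs nothing per unit time, since one can condition the driven process on a window slightly narrower than $T^{-1/2}$. We therefore consider controllers with $M$ memory states. The case $M=1$ contains all time-dependent Markov controls.

Our first result concerns the least cost $I_{M,\delta}(a)$ of lowering the variance to $(1-\delta)\sigma^2/T$. For uniformly mixing processes whose increments are nondegenerate and have Gaussian tails, we prove that
$$
I_{M,\delta}(a)-I(a)\asymp\frac{\delta^4}{M^2}. \tag{1}
$$
The lower bound holds for all $M$ and $\delta$. The upper bound holds for $\delta$ bounded away from $1$ and $M\ge C/\delta$. In continuous time, memory is counted at integer times. For finite chains we also show that homogeneous controllers pay at least $c\,\delta^2/M^2$. Time dependence, which brings no gain in the ergodic problem of [1], thus changes the order of the cost.

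Our second result concerns the least cost $I_M(a)$ of a *hard* constraint, meaning $A_T=a+o(T^{-1/2})$. For uniformly mixing processes and lattice observables of rank $r$, we prove that
$$
I_M(a)=I(a)+(\lambda_*+o(1))\,M^{-2/r},\qquad M\to\infty, \tag{2}
$$
and compute $\lambda_*$. For an integer current of unit span, the correction is $\pi^2\sigma^2/(2M^2)$.

These results are related to several earlier lines of work, which we discuss next.

### A. Control representations and limits on precision

The representation of large deviation functions by optimal controls goes back to Fleming and his collaborators [4], and is extended in [1] to current-type observables and linked there to conditioning. These representations fix the typical value of $A_T$ and leave its fluctuations free.

Fluctuations have been bounded in terms of other resources, such as dissipation [5], the number of signalling events [6], and the rate of information flow to a controller [7]. The quartic root law of [6] concerns signalling events and is distinct from (1). Our controllers observe the process perfectly and are limited in what they can store.

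### B. Codes and generators with bounded memory

The closest precedents for (2) concern independent symbols. A time-invariant finite-state source of $\pm1$ symbols has a spectral null at zero frequency exactly when its running sum is a function of its state [8,9]. Confining this sum to $M$ values costs $-\ln\cos(\pi/(M+1))$ per symbol [10]. Recently, Zhang and Alanwar [11] obtained the memory exponent $2/(q-1)$, from a discrete Faber–Krahn inequality, for the exact generation of balanced words on $q$ letters.

The exponent in (2) and the role of the Faber–Krahn inequality are therefore known in those settings. We obtain the sharp constant for general processes, which may be non-reversible and have a continuous state space. We also show that the full cost is already due at precision $o(T^{-1/2})$. The proof borrows ideas from the small deviations and the range of random walks [12,13].

### C. Estimation with finite memory

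The precedents for (1) concern passive observation. Time-invariant automata that estimate the bias of a coin were studied by Hellman and Cover [14] and by Leighton and Rivest [15], whose use of the Markov chain tree theorem we follow. For time-dependent automata reading $n$ coins, Braverman, Garg and Woodruff [16] proved that approximating the majority needs polynomially many states. Braverman, Garg and Zamir [17] found a memory threshold at bias $n^{-1/3}$.

The exponent $1/3$ of [17] reappears in our Lemma 1, and the idea of saving memory by using the clock also comes from that work. Our bound (1) concerns an observer that acts on the process, pays for its action, and has free access to a possibly continuous state. Its proof uses as a potential the objective function of convex clustering [18].

## II. Driven and controlled processes

### A. Driven process

We sample the process at integer times and write $S_n=nA_n=s_1+\dots+s_n$. Given the past, the pair $(X_{n+1},s_{n+1})$ is drawn from a kernel $P(X_n;\cdot)$, with $X_n$ in a standard Borel space. This covers the observables $\int f\,dt+\int g\circ dX$ of [1] and their analogs for jump processes and chains.

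Fix $k\in\mathbb R$. Let $\Lambda_k$ be the scaled cumulant generating function and $r_k$ the positive eigenfunction of the tilted kernel. The driven process has kernel
$$
\hat P(x;dx',ds)=e^{ks-\Lambda_k}\,\frac{r_k(x')}{r_k(x)}\,P(x;dx',ds),
$$
and we write $\hat{\mathbb P}_x$ and $\hat{\mathbb E}_x$ for its law and expectation. We always assume the following.

**(H1) Uniform mixing.** The function $\ln r_k$ is bounded. The driven chain has an invariant law $\pi$ and a transition density $p$ with respect to $\pi$ such that $\kappa\le p(x,x')\le1/\kappa$ for some $\kappa>0$. Moreover, $\sup_x\hat{\mathbb E}_xe^{t|s_1|}<\infty$ for all $t$.

The driven chain then forgets its initial state at the rate $(1-\kappa)^n$. Its increments have stationary mean $a=\Lambda_k'$ and asymptotic variance $\sigma^2=\Lambda_k''$, and $I(a)=ka-\Lambda_k$. The function $h(x)=\sum_{n\ge1}(\hat{\mathbb E}_xs_n-a)$ is bounded. We set
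$$
\xi_n=s_n-a+h(X_n)-h(X_{n-1}),\qquad W_n=\xi_1+\dots+\xi_n,\qquad v(x)=\hat{\mathbb E}_x\xi_1^2 .
$$
Then $\hat{\mathbb E}_x\xi_1=0$ and $\int v\,d\pi=\sigma^2$. The sum $W_n$ differs from $S_n-na$ by a bounded function of $(X_0,X_n)$.

Each of our two theorems needs one further hypothesis.

**(H2) Gaussian tails.** There are $B,v_0>0$ such that $\hat{\mathbb E}_x[e^{s_1^2/B^2}\mid X_1=x']\le2$ and $v(x)\ge v_0$ for all $x,x'$.

**(H3) Lattice of rank $r\ge1$.** We have
$$
S_n=nc_0+\varphi(X_n)-\varphi(X_0)+\alpha\cdot N_n,\qquad N_n\in\mathbb Z^r,
$$
where $\varphi$ is bounded and the components of $\alpha$ are linearly independent over $\mathbb Q$. The variable $N_1$ has exponential moments bounded uniformly in $X_0$. For a set of pairs $(x,x')$ of positive $\pi\otimes\pi$ measure, the differences between the possible values of $N_1$, given $X_0=x$ and $X_1=x'$, generate $\mathbb Z^r$.

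Appendix B checks these hypotheses, for $\sigma^2>0$ and a suitable unit of time, in three cases:

- Primitive finite Markov chains satisfy all three, for any observable.
- Smooth elliptic diffusions on a torus satisfy (H1) and (H2) for all smooth $f$ and $g$. They satisfy (H3) if $f$ is constant and $g$ is curl-free.
- Irreducible finite jump processes satisfy (H1) and (H3) if $f$ is constant.

Below, $c$ and $C$ denote positive constants that depend only on the process, the observable and $k$.

### B. Controllers with finite memory

An *$M$-state controller* adds a memory $Y_n\in\{1,\dots,M\}$ to the state. Write $Z_n=(X_n,Y_n)$, with $Z_0$ fixed. Given the past, $(Z_{n+1},s_{n+1})$ is drawn from an arbitrary kernel $Q_n(Z_n;\cdot)$, which may depend on $n$ and on the horizon $T$. We write $\mathbb P$ and $\mathbb E$ for the controlled law and expectation.

Let $\bar Q_n$ be the marginal of $Q_n$ on $(X_{n+1},s_{n+1})$, and let $H$ denote relative entropy. The cost is
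$$
K_T=\frac1T\sum_{n<T}\mathbb E\,H\big(\bar Q_n(Z_n)\,\|\,P(X_n)\big).
$$
Memory updates are thus free and may be random.

For example, take a diffusion with drift $F$ and diffusion matrix $D$, and give it the drift $\tilde F(t,X_t,Y_t)$, with $Y_t$ updated causally from the observed path. This defines such a controller. By Girsanov's theorem and data processing, $K_T$ is at most the time-averaged mean of $\frac12(\tilde F-F)D^{-1}(\tilde F-F)$, which is the cost used in [1]. Our lower bounds therefore apply to that cost.

We measure the departure from the driven process by the *gap*
$$
G_T=\sum_{n<T}\mathbb E\,d_n,\qquad d_n=H\big(\bar Q_n(Z_n)\,\|\,\hat P(X_n)\big).
$$
The definition of $\hat P$ gives
$$
K_T=I(a)+\frac{G_T}{T}+k(\mathbb EA_T-a)+O(1/T). \tag{3}
$$
Only controllers with finite gap need to be considered.

We now take sequences of $M$-state controllers, one for each $T$, such that $\mathbb EA_T\to a$. We define $I_{M,\delta}(a)$ as the infimum of $\liminf K_T$ over the sequences that satisfy
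$$
\limsup_{T\to\infty}T\operatorname{Var}A_T\le(1-\delta)\sigma^2 .
$$
We define $I_M(a)$ in the same way, with the condition that $\sqrt T(A_T-a)\to0$ in probability. By (3), the excess over $I(a)$ is in both cases the least possible value of $\liminf G_T/T$.

### C. Elementary estimates

We use repeatedly the entropy inequality
$$
\int U\,d\nu\le H(\nu\|\mu)+\ln\int e^U d\mu . \tag{4}
$$
If $\int e^{U^2/B^2}d\mu\le2$, it implies, with $H=H(\nu\|\mu)$ and a constant depending on $B$, that
$$
\Big|\int U\,d(\nu-\mu)\Big|\le C\sqrt H,\qquad \Big|\int U^2\,d(\nu-\mu)\Big|\le C(\sqrt H+H). \tag{5}
$$
Under (H2), the *bias* $u_t=\mathbb E[\xi_{t+1}\mid Z_t]$ and the squared increments of any controller therefore satisfy
$$
|u_t|\le C\sqrt{d_t},\qquad \Big|\sum_{t\le n}\mathbb E\xi_t^2-n\sigma^2\Big|\le C\big(1+\sqrt{nG_n}+G_n\big). \tag{6}
$$
For the second bound, use (5) to replace $\mathbb E\xi_{t+1}^2$ by $\mathbb Ev(X_t)$. Then write $v-\sigma^2=h_2-\hat Ph_2$ with $h_2$ bounded, replace $\mathbb E\hat Ph_2(X_t)$ by $\mathbb Eh_2(X_{t+1})$ using (5) again, and telescope.

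We also use the following form of the Markov property. Given the values of $Z$ at fixed times, the increments of $S$ between consecutive times are independent, and the law of each depends only on its two endpoints.

## III. Partial suppression of fluctuations

### A. Main result

**Theorem 1.** *Assume (H1) and (H2). Every $M$-state controller satisfies, on every horizon $T$,*
$$
T\operatorname{Var}A_T\ \ge\ \sigma^2-C\Big(\frac{M^2G_T}{T}\Big)^{1/4}-C\Big(\frac{M^2}{T}\Big)^{1/3}. \tag{7}
$$
*Hence $I_{M,\delta}(a)\ge I(a)+c\,\delta^4/M^2$ for all $M\ge1$ and $0<\delta\le1$.*

*Conversely, for each $\delta_1<1$ there is $C_1$ such that $I_{M,\delta}(a)\le I(a)+C_1\delta^4/M^2$ whenever $0<\delta\le\delta_1$ and $M\ge C_1/\delta$.*

In particular, no controller with fixed memory can lower the asymptotic variance at the cost $I(a)$. If the total gap $G_T$ is to stay bounded, then removing any fixed fraction of the variance requires at least of order $\sqrt T$ states.

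The exponents have a simple origin. A memory with $M$ states can explain only an amount $(Mn)^{2/3}$ of the variance of a sum of $n$ increments. To cancel a fraction $\delta$ of this variance, the controller must act within a time $n\approx M^2/\delta^3$. Shifting the sum by $\sqrt{\delta n}$ in that time costs about $\delta/n=\delta^4/M^2$ per step.

### B. Lower bound

The first of these statements is made precise by two lemmas, proved in Appendix A. The first treats a system that has $M$ states in total.

**Lemma 1.** *Let $Y_0,\dots,Y_m$ take at most $M$ values each, and let $\zeta_1,\dots,\zeta_m$ be real. Suppose that, given $Y_{j-1}$, the pair $(Y_j,\zeta_j)$ is independent of the earlier variables. Let $\mu_j$ be centered laws with $\int e^{\zeta^2/B^2}d\mu_j\le2$. Put $H_j(y)=H(\mathrm{law}(\zeta_j\mid Y_{j-1}=y)\,\|\,\mu_j)$ and $\mathcal H=\sum_j\mathbb EH_j(Y_{j-1})$. Then, with $C$ depending only on $B$,*
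$$
\big\|\mathbb E[\zeta_1+\dots+\zeta_m\mid Y_m]\big\|_2\le C\big((Mm)^{1/3}+\sqrt{m\mathcal H}\big).
$$

The second shows that access to the state $X_t$ does not improve this order, even if that state is continuous.

**Lemma 2.** *Under (H1) and (H2), every $M$-state controller satisfies*
$$
\big\|\mathbb E[W_t\mid Z_t]\big\|_2\le C\big((Mt)^{1/3}+\sqrt{tG_t}\big).
$$

To deduce (7), put $R=(Mn)^{1/3}+\sqrt{nG_n}$ and expand
$$
\mathbb EW_n^2=\sum_{t\le n}\mathbb E\xi_t^2+2\sum_{t<n}\mathbb E\big[u_t\,\mathbb E[W_t\mid Z_t]\big].
$$
By (6), $\sum_{t<n}\|u_t\|_2\le C\sqrt{nG_n}\le CR$. Lemma 2 then bounds the absolute value of the last sum by $CR^2$. The error in the second part of (6) is also at most $CR^2$. Subtracting $\|\mathbb E[W_n\mid Z_n]\|_2^2$ gives
$$
\mathbb E\operatorname{Var}(S_n\mid Z_n)=\mathbb E\operatorname{Var}(W_n\mid Z_n)\ge n\sigma^2-C(Mn)^{2/3}-CnG_n. \tag{8}
$$

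This bound is linear in the gap, so it can be averaged over the initial state. For $n\le T$, cut $[0,T]$ into at most $2T/n$ blocks of length at most $n$, and condition on $Z$ at their endpoints. The variance of $S_T$ is at least the sum of the expected conditional variances of the blocks. With $\Delta=G_T/T$, (8) yields
$$
T\operatorname{Var}A_T\ge\sigma^2-C(M^2/n)^{1/3}-Cn\Delta .
$$
If $M^2\Delta\ge1$, then (7) is trivial. Otherwise, it follows by taking $n=\min\{T,\lceil(M^2/\Delta^3)^{1/4}\rceil\}$.

### C. Controllers attaining the bound

Our constructions use an actuator and a meter.

*Actuator.* Clip $\xi$ at a large level and center it under $\hat P(x)$. By (H2), the result has covariance at least $v_0/2$ with $\xi$, for every $x$. Dividing by this covariance gives a bounded variable $\eta$ with $\hat{\mathbb E}_x\eta=0$ and $\hat{\mathbb E}_x[\eta\xi]=1$. For $|u|\le1/(2\|\eta\|_\infty)$, the kernel $(1+u\eta)\hat P$ has bias exactly $u$ and gap at most $Cu^2$ per step. All our steps have this form. We write $\tilde W$ for a sum of the compensated increments $\xi_{t+1}-u_t$.

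*Meter.* Given $\varepsilon\in(0,1)$, clip $\xi$ at $\pm1/\varepsilon$ and subtract its conditional mean given the current $Z$. Round the result at random, without bias, to a neighboring point of $\varepsilon\mathbb Z$. The reading $\zeta$ satisfies
$$
|\zeta|\le3/\varepsilon,\qquad\mathbb E[\zeta\mid Z]=0,\qquad\mathbb E[(\xi-u-\zeta)^2\mid Z]\le C\varepsilon^2. \tag{9}
$$

**Small $\delta$.** Fix $\varepsilon$ so small that $\mathbb E[\zeta\xi\mid Z]\ge v_0/2$ when $u=0$. Let $J\ge1$ be an integer, let $L$ be large, and put $b=\lfloor\varepsilon^2L^2/72\rfloor$. The controller has a register $i\in\{-J,\dots,J\}$ and a counter $y\in\varepsilon\mathbb Z\cap[-L,L]$. It repeats a cycle that starts with $i=0$ and has two phases.

The *observation phase* has zero bias. It consists of $2J^2$ rounds. Each round has $2J-1$ slots of $b$ steps, labelled $-J+1,\dots,J-1$. A slot is *active* if its label equals the current value of $i$, and nothing is recorded in the other slots. In an active slot, the counter starts at $0$ and adds the readings $\zeta$, but is frozen once $|y|>L-3/\varepsilon$. At the end of the slot, $i$ changes by $\pm1$ with probabilities $(1\pm y/L)/2$. The phase lasts $n=2J^2(2J-1)b$ steps and ends with a register value $i_*$.

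The *correction phase* applies the bias $-\gamma i_*/n$ for $n$ steps, where $\gamma=bv_0/(4L)$.

While the counter runs, the value of $i$ can be read from the clock. The number of states is therefore the *sum* $(2J+1)+(2L/\varepsilon+1)$ at most, rather than the product. This is where time dependence is used.

By Doob's inequality, the counter freezes in an active slot with probability at most $1/2$. Given the past, the step of $i$ is thus a fair sign, and its covariance with the slot sum of the $\xi_t$ is at least $\frac1L\cdot\frac b2\cdot\frac{v_0}2=\gamma$. The register performs a simple random walk absorbed at $\pm J$, and moves at least once per round until it is absorbed. The mean number of moves before absorption is $J^2$, so it is absorbed with probability at least $1/2$. Orthogonality of martingale increments now gives
$$
\mathbb E\,i_*^2=\mathbb E[\text{number of active slots}]\ge J^2/2,\qquad\mathbb E[i_*\tilde W]\ge\gamma\,\mathbb E\,i_*^2,
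$$
where $\tilde W$ is taken over the whole cycle.

The increment of $W$ over the cycle is $\tilde W-\gamma i_*$. It has mean zero given the earlier cycles, and
$$
\mathbb E(\tilde W-\gamma i_*)^2\le\sum_{\text{cycle}}\mathbb E\xi_t^2-\frac{\gamma^2J^2}2 .
$$
Since $\gamma\asymp L$ and $n\asymp J^3L^2$, the last term removes at least $c_1/J$ of variance per unit time, for a constant $c_1>0$. The bias is at most $C/(J^2L)$, so $G_T/T\le C/(J^4L^2)$. For $L$ above a constant, (6) therefore gives
$$
\mathbb EA_T\to a,\qquad\limsup T\operatorname{Var}A_T\le\sigma^2-\frac{c_1}{2J}.
$$

For $\delta\le\delta_0:=c_1/(2\sigma^2)$, choose $J=\lfloor\delta_0/\delta\rfloor$ and $L=\varepsilon M/4$. If $M\ge C/\delta$, the controller has at most $M$ states, and its gap per unit time is at most $C\delta^4/M^2$.

**The range $\delta_0\le\delta\le\delta_1$.** Here it suffices to reach $\delta_1$ with a gap of order $M^{-2}$ per unit time. Let $\varepsilon$ be small and use consecutive slots of $b$ steps. In slot $j$, a counter starts at $0$, adds the readings, and is frozen once $|y|>\sqrt b/\varepsilon$. At the end of the slot, it is rounded without bias to a neighboring multiple $R_j$ of $\varepsilon\sqrt b$. The bias in slot $j+1$ is $-R_j/b$.

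After $m$ slots, $W=\sum_{j\le m}(\tilde W_j-R_j)+R_m$, and the terms of the sum are martingale differences. The counter freezes with probability at most $C\varepsilon^2$, so (9) gives $\mathbb E(\tilde W_j-R_j)^2\le C\varepsilon^2b$. Fix $\varepsilon$ with $C\varepsilon^2\le(1-\delta_1)\sigma^2$. The controller has at most $C\sqrt b/\varepsilon^4$ states and a gap of at most $C/(\varepsilon^2b)$ per step. Taking $b$ to be a small multiple of $M^2$ completes the proof of Theorem 1. $\square$

### D. Homogeneous controllers

The clock cannot be removed from the first construction.

**Proposition 1.** *Consider a primitive finite Markov chain with $\sigma^2>0$, and an $M$-state controller that uses the same kernel at all times and for all horizons. With $\Delta=\lim G_T/T$,*
$$
\liminf_{T\to\infty}T\operatorname{Var}A_T\ge\sigma^2-CM\sqrt\Delta .
$$

The proof is in Appendix A. Such controllers pay at least $c\,\delta^2/M^2$. For small $\delta$ and $M\ge C/\delta$, their excess cost is thus larger than the optimum by a factor of at least $c/\delta^2$.

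## IV. Hard constraints

### A. Main result

Under (H3), let $\bar N$ and $\Sigma$ be the asymptotic mean and covariance of $N_n$ per unit time in the driven process. The matrix $\Sigma$ is positive definite, since
$$
\theta\cdot\Sigma\theta\ge\hat{\mathbb E}_\pi\operatorname{Var}(\theta\cdot N_1\mid X_0,X_1)>0\qquad\text{for }\theta\ne0 .
$$
Let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$, and $j_\nu$ the first positive zero of the Bessel function of order $\nu$.

**Theorem 2.** *Assume (H1) and (H3). As $M\to\infty$,*
$$
I_M(a)=I(a)+(\lambda_*+o(1))M^{-2/r},\qquad\lambda_*=\tfrac12\,j_{r/2-1}^2\,\omega_r^{2/r}(\det\Sigma)^{1/r}. \tag{10}
$$
*The upper bound is achieved by controllers for which $|A_T-a|\le CM^{1/r}/T$ almost surely.*

For $r=1$ the correction is $\pi^2\Lambda_k''/(2\alpha^2M^2)$. To leading order in $M$, every precision between $o(T^{-1/2})$ and $O(1/T)$ has the same price.

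The rank is an arithmetic property of the single observable $A_T$. For example, the entropy production of a jump process has rank $r$ if the network has $r$ independent cycles with rationally independent affinities. When both theorems apply and $r\ge2$, removing any fixed fraction $\delta<1$ of the variance costs of order $M^{-2}$, while the hard constraint costs of order $M^{-2/r}$.

### B. Lower bound

We first show that a hard constraint forces the partial sums, on most blocks of fixed length, to be nearly determined by the state and the memory.

**Lemma 3.** *Assume (H1). Fix $w>0$ and times $0<t_1<\dots<t_J=n$. Suppose that*
$$
\hat{\mathbb P}_x\{S_{t_j}\in\mathcal B_j(X_{t_j})\text{ for all }j\}\le\beta
$$
*for all $x$ and all measurable families in which each $\mathcal B_j(x')$ is a union of $M$ closed intervals of length $w$. Then $I_M(a)\ge I(a)+n^{-1}\ln(1/(2\beta))$.*

*Proof.* We may assume $\beta<1/2$. We use the Kolmogorov–Rogozin inequality [19]. It states that if $U_i$ are independent and $U_i$ lies in each interval of length $w'$ with probability at most $q_i$, then their sum lies in each interval of length $R\ge w'$ with probability at most $C(R/w')\big(\sum_i(1-q_i)\big)^{-1/2}$.

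Take an admissible sequence of controllers and put $U_{ij}=S_{in+t_j}-S_{in}$ for $0\le i<\lfloor T/n\rfloor$. Consider the closed intervals of length $w$ with endpoints in $(w/2)\mathbb Z$. Let $V_{ij}(z,z')$ be the one most likely to contain $U_{ij}$ given $Z_{in}=z$ and $Z_{in+t_j}=z'$, and let $q_{ij}$ be this conditional probability. Every interval of length $w/2$ then has conditional probability at most $q_{ij}$.

The hard constraint provides $R_T=o(\sqrt T)$, with $R_T\ge w$, such that $\mathbb P\{|S_T-Ta|\le R_T\}\to1$. Fix $j$ and condition on $Z$ at the times $in$, $in+t_j$ and $T$. With probability tending to $1$, the same event has conditional probability at least $1/2$. In that case the Kolmogorov–Rogozin inequality gives $\sum_i(1-q_{ij})\le CR_T^2/w^2$. This sum never exceeds $T$, so its expectation is $o(T)$.

Let $E_i$ be the event that
$$
U_{ij}\in\bigcup_{y=1}^MV_{ij}\big(Z_{in},(X_{in+t_j},y)\big)\qquad\text{for all }j .
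$$
We have shown that $\sum_i\mathbb P(E_i)=T/n-o(T)$. Given $Z_{in}$, the event $E_i$ depends only on the path of $(X,S)$ in block $i$, and its probability under the driven process is at most $\beta$. By the chain rule and convexity, the relative entropy of this path is at most the expected gap of the block. Applying (4) with $U=\ln(1/\beta)\mathbf 1_{E_i}$ and summing gives
$$
G_T\ge\sum_i\big[\mathbb P(E_i)\ln(1/\beta)-\ln2\big].\qquad\square
$$

The next lemma, proved in Appendix A, bounds the probability of staying in arbitrary moving sets of $M$ lattice points.

**Lemma 4.** *Assume (H1) and (H3), and let $0<\lambda<\lambda_*$. There are $b$ and $M_0$ such that, for all $M\ge M_0$, all $J$ and $x$, and all measurable families of sets $\mathcal N_j(x')\subset\mathbb Z^r$ with at most $M$ points,*
$$
\hat{\mathbb P}_x\{N_{jb}\in\mathcal N_j(X_{jb})\text{ for }1\le j\le J\}\le\sqrt{M/\kappa}\;e^{-(J-1)b\lambda M^{-2/r}}. \tag{11}
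$$

To combine the two lemmas, fix $M\ge M_0$ and $J$, put $t_j=jb$, and call $\beta_0$ the right side of (11). Choose $R$ such that $\hat{\mathbb P}_x\{\max_j|N_{jb}|>R\}\le\beta_0$ for all $x$. By rational independence, we can choose $w>0$ smaller than $|\alpha\cdot m|$ for all $m\in\mathbb Z^r$ with $0<|m|\le2R$.

For given endpoints, an interval of length $w$ for $S_{jb}$ then allows at most one value of $N_{jb}$ of norm at most $R$. Lemma 3 thus applies with $\beta=2\beta_0$. Letting $J\to\infty$ gives $I_M(a)\ge I(a)+\lambda M^{-2/r}$.

### C. Optimal controller

Let $\Omega$ be the open ellipsoid $\{y:y\cdot\Sigma^{-1}y<\text{const}\}$ of unit volume. The principal Dirichlet eigenvalue of $-\frac12\nabla\cdot\Sigma\nabla$ on $\Omega$ is $\lambda_*$. Every translate of $L\Omega$ contains at most $(L+C)^r$ lattice points, so we take $L=M^{1/r}-C$.

Condition the driven process on the event
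$$
\mathcal T=\{N_t-t\bar N\in L\Omega\text{ for all }t\le T\}.
$$
The result is a time-dependent Markov process in $(X_t,N_t)$. It is an $M$-state controller, whose memory is the position of $N_t$ in a list of the lattice points of $t\bar N+L\Omega$. It satisfies $|S_T-Ta|\le CL$, and its gap is $G_T=-\ln\hat{\mathbb P}(\mathcal T)$.

Consider a Brownian motion with covariance $\Sigma$ started in the closure of $\Omega/2$. It stays in $\Omega$ up to time $\tau\ge1$ and ends in $\Omega/2$ with probability at least $2c\,e^{-\lambda_*\tau}$, where $c$ does not depend on $\tau$. By (H1), the martingale invariance principle applies to $N_t-t\bar N$, uniformly in the initial state. For fixed $\tau$ and large $L$, the corresponding event for $(N_t-t\bar N)/L$ over $\lceil\tau L^2\rceil$ steps therefore has probability at least $c\,e^{-\lambda_*\tau}$. Iterating gives
$$
\limsup_{T\to\infty}\frac{G_T}T\le\frac1{L^2}\Big(\lambda_*+\frac{\ln(1/c)}\tau\Big).
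$$
Letting $M\to\infty$ and then $\tau\to\infty$ completes the proof of Theorem 2. $\square$

In the examples of Appendix B, the event $\mathcal T$ can be imposed at all times of the original process, with the same estimate. Formula (10) therefore also holds when the memory is limited to $M$ states at every instant.

### D. Two further cases

*An exact formula on the ring.* Consider $dX_t=F\,dt+\sqrt D\,dB_t$ on a ring of unit length, with $F$ and $D$ constant and $B_t$ a Brownian motion. Let $A_T$ be the mean velocity. For controllers that have $M$ states at every instant, with the quadratic cost of [1], we have for *every* $M\ge1$
$$
I_M(a)=\frac{(a-F)^2}{2D}+\frac{\pi^2D}{2M^2}. \tag{12}
$$
The case $M=1$ is the exact price of the hard constraint for time-dependent Markov drifts.

For the upper bound, condition the driven process on $|S_t-at|<M/2$ for all $t\le T$. Given $X_t$, at most $M$ values of $S_t$ remain possible.

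For the lower bound, the proof of Lemma 3 now allows real times $t_j$. If $w<1$, the condition at time $t_j$ confines $S_{t_j}$ to a set of Lebesgue measure at most $M$. By the Brascamp–Lieb–Luttinger inequality [20], the probability that a Brownian motion lies in given sets at given times does not decrease when each set is replaced by a centered interval of the same measure. Apply this to $S_t-at$ and refine the times in $[0,n]$. We may then take $\beta$ arbitrarily close to
$$
\Pr\Big\{\sup_{t\le n}|\sqrt D\,B_t|\le M/2\Big\}\le\frac4\pi\,e^{-\pi^2Dn/(2M^2)} .
$$
Letting $n\to\infty$ proves (12).

*Continuous observables.* Assume (H1), and suppose that the law of $s_1$ given $(X_0,X_1)=(x,x')$ has no atoms for almost all $(x,x')$. Then $I_M(a)=\infty$ for every $M$.

Indeed, let $q_w(x,x')$ be the largest mass that this law gives to an interval of length $w$. Lemma 3 applies with the single time $n=2$ and $\beta=M\kappa^{-2}\iint q_w\,d\pi\,d\pi$, which tends to $0$ with $w$.

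This covers diffusions on a torus with constant $D$, $g=0$ and $\nabla f\ne0$ almost everywhere. Their bridges are absolutely continuous with respect to Brownian bridges. Under the latter, $\int f(X_t)\,dt$ has an almost surely nonzero Malliavin derivative, and hence a density by the Bouleau–Hirsch criterion [21].

## V. Conclusions

We have determined how far the control representation of [1] can be sharpened for uniformly mixing processes:

- Under (H2), the variance of the driven process is the smallest that a fixed memory can achieve at the cost $I(a)$, and lowering it obeys the law (1) in the range stated there.
- Under (H3), a hard constraint costs the explicit amount (10).
- When the increments have no atoms given the endpoints, no finite cost and finite memory can enforce a hard constraint.

Several questions remain open. We do not know the optimal constant in (1), nor the correct order when $M$ is much smaller than $1/\delta$. Theorem 1 does not cover currents of jump processes, whose tails are not Gaussian. Its upper bound for diffusions uses controllers whose memory is limited only at integer times. Finally, our constants depend on the mixing of the driven process, so it would be interesting to know how the cost behaves near a dynamical phase transition.

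## Appendix A: Proofs

### 1. Lemma 1

Put $\bar\zeta_j=\zeta_j-\mathbb E[\zeta_j\mid Y_{j-1}]$. By (5), the sum of the subtracted means has $L^2$ norm at most $C\sqrt{m\mathcal H}$. It remains to bound $V_m$, where $V_j=\mathbb E[\bar\zeta_1+\dots+\bar\zeta_j\mid Y_j]$. The Markov property gives
$$
V_0=0,\qquad V_j=\mathbb E[V_{j-1}+\bar\zeta_j\mid Y_j].
$$

For $L>0$ and a square-integrable $V$, define
$$
\Psi(V)=\sup_U\big\{2\mathbb E[VU]-\mathbb EU^2-L\,\mathbb E|U-U'|\big\}.
$$
The supremum is over square-integrable $U$ on the same probability space, and a prime denotes an independent copy.

*Conditioning does not increase $\Psi$.* Given a trial variable $U$ for $\mathbb E[V\mid Y]$, use $\mathbb E[U\mid Y]$ as a trial variable for $V$. The first term is unchanged, and neither penalty increases, by Jensen's inequality.

*Adding an increment increases $\Psi$ only slightly.* Write $Y=Y_{j-1}$, $V=V_{j-1}$, $\zeta=\zeta_j$ and $p_y=\mathbb P\{Y=y\}$. Let $\mathbb E_y$ denote expectation with both copies conditioned on $Y=y$. Split a trial variable as $U=\bar U+\omega$, with $\bar U=\mathbb E[U\mid Y]$. Then
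$$
2\mathbb E[(V+\bar\zeta)U]-\mathbb EU^2=2\mathbb E[V\bar U]-\mathbb E\bar U^2+\sum_y\frac{p_y}2\,\mathbb E_y\big[2(\zeta-\zeta')(\omega-\omega')-(\omega-\omega')^2\big].
$$
Applying Jensen's inequality only to the pairs with $Y\ne Y'$ gives
$$
\mathbb E|U-U'|\ge\mathbb E|\bar U-\bar U'|+\sum_yp_y^2\,\mathbb E_y|\omega-\omega'| .
$$
We combine these two relations and maximize pointwise over $\omega-\omega'$:
$$
\Psi(V+\bar\zeta)-\Psi(V)\le\sum_y\frac{p_y}2\,\mathbb E_y\big(|\zeta-\zeta'|-Lp_y\big)_+^2\le2\sum_yp_y\,\mathbb E_y\big(|\zeta|-Lp_y/2\big)_+^2. \tag{A1}
$$

For $|\zeta|\ge t\ge0$ we have $(|\zeta|-t)^2\le\zeta^2-t^2$. Hence (4) gives
$$
\mathbb E_y(|\zeta|-t)_+^2\le B^2\big(H_j(y)+2e^{-t^2/B^2}\big).
$$
Moreover, $p\,e^{-(Lp)^2/(4B^2)}\le C/L$ for all $p\ge0$. The right side of (A1) is therefore at most $C\,\mathbb EH_j(Y)+CM/L$.

Summing over $j$ yields $\Psi(V_m)\le C(\mathcal H+Mm/L)$. On the other hand, the choice $U=V_m$ gives $\Psi(V_m)\ge\|V_m\|_2^2-2L\|V_m\|_2$. With $L=(Mm)^{1/3}$ we obtain $\|V_m\|_2\le C\big((Mm)^{1/3}+\sqrt{\mathcal H}\big)$. $\square$

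### 2. Lemma 2

Let $\phi_n(x,x')=\hat{\mathbb E}_x[W_n\mid X_n=x']$. These functions are bounded uniformly in $n$. Indeed, the $m$-step densities satisfy $p_m\ge\kappa$ and $|p_m-1|\le C(1-\kappa)^{m-1}$. Since $\hat{\mathbb E}_x\xi_i=0$, we have for $i<n$
$$
\hat{\mathbb E}_x[\xi_i\mid X_n=x']=\frac{\hat{\mathbb E}_x\big[\xi_i\,(p_{n-i}(X_i,x')-1)\big]}{p_n(x,x')},
$$
which is summable over $i$. The term $i=n$ is bounded by (H2).

Let $\ell_*$ be the least integer with $2^{\ell_*}\ge t$. For $0\le\ell\le\ell_*$, the *grid of level $\ell$* consists of $t$ and the multiples of $2^\ell$ in $[0,t]$. It has $m_\ell\le2t/2^\ell$ intervals. Let $\mathcal F_\ell$ be generated by the values of $X$ on this grid. Let $\Phi_\ell$ be the sum of $\phi_{t''-t'}(X_{t'},X_{t''})$ over its intervals $[t',t'']$, and put $\Phi_{-1}=W_t$. Then
$$
W_t=\Phi_{\ell_*}+\sum_{\ell=0}^{\ell_*}(\Phi_{\ell-1}-\Phi_\ell), \tag{A2}
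$$
and $\Phi_{\ell_*}$ is bounded.

Fix $\ell$. The difference $\Phi_{\ell-1}-\Phi_\ell$ is a sum of terms $\zeta_j$, one for each interval of the grid. Under the driven process and given $\mathcal F_\ell$, these terms are independent and centered; call their laws $\mu_j$. They have uniform Gaussian tails, by (H2) if $\ell=0$ and because $|\zeta_j|\le3\sup_n\|\phi_n\|_\infty$ if $\ell\ge1$.

Under the controlled law, the past and the future of a grid time are independent given $Z$ at that time. This remains true after conditioning on $\mathcal F_\ell$. Given $\mathcal F_\ell$, the $\zeta_j$ and the memory values on the grid therefore satisfy the hypotheses of Lemma 1, with $M$ states.

We claim that the corresponding entropy satisfies $\mathbb E\mathcal H\le G_t$. Let $\mathbb P^0$ be the law under which $(X,S)$ is the driven process and the memory is updated, given each observed step, by the same rule as in the controller. Then $H(\mathbb P\|\mathbb P^0)=G_t$ on $[0,t]$. The memory does not influence $(X,S)$ under $\mathbb P^0$. Under that law, $\zeta_j$ thus has law $\mu_j$ given $\mathcal F_\ell$ and the whole past of its interval. The claim follows from the chain rule, by revealing first $\mathcal F_\ell$ and then the intervals in order.

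Apply Lemma 1 conditionally on $\mathcal F_\ell$, square, and average. Since $X_t$ is $\mathcal F_\ell$-measurable,
$$
\big\|\mathbb E[\Phi_{\ell-1}-\Phi_\ell\mid Z_t]\big\|_2\le\big\|\mathbb E[\Phi_{\ell-1}-\Phi_\ell\mid\mathcal F_\ell,Y_t]\big\|_2\le C\big((Mm_\ell)^{1/3}+\sqrt{m_\ell G_t}\big).
$$
These bounds decrease geometrically in $\ell$, so summing them in (A2) proves the lemma. $\square$

### 3. Proposition 1

Here $Z$ is a homogeneous chain with at most $CM$ states, and both $\xi$ and the gap per step are bounded. By conditioning on the recurrent class that $Z$ enters, and by concavity of the square root, it suffices to treat an irreducible chain started from its stationary law $\mu$.

Let $Q$ be its transition matrix and $u(z)$ its bias. With $\tilde W_t=\sum_{i\le t}(\xi_i-u(Z_{i-1}))$, we have
$$
\operatorname{Var}W_T\ge\mathbb E\tilde W_T^2+2\sum_{t<T}\mathbb E[\tilde W_t\,u(Z_t)]. \tag{A3}
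$$
By (6), the first term is at least $T(\sigma^2-C\sqrt\Delta)-C$.

Put $\dot Q(z,z')=\mathbb E[(\xi_1-u(z))\mathbf 1_{Z_1=z'}\mid Z_0=z]$. Its rows sum to zero, and $|\dot Q|\le CQ$ entrywise. The vectors $m_t(z)=\mathbb E[\tilde W_t\mathbf 1_{Z_t=z}]$ have zero sum, are $O(\sqrt t)$, and satisfy $m_{t+1}=m_tQ+\mu\dot Q$. Their Cesàro means thus converge to the unique zero-sum solution of $\dot\mu=\dot\mu Q+\mu\dot Q$. This solution is the derivative at $\theta=0$ of the stationary law of $Q+\theta\dot Q$.

By the Markov chain tree theorem [15], each stationary probability is a ratio of two sums of products of at most $CM$ transition probabilities. Taking logarithmic derivatives gives $|\dot\mu(z)|\le CM\mu(z)$. The last term of (A3), divided by $T$, therefore tends to a limit of absolute value at most $CM\sum_z\mu(z)|u(z)|\le CM\sqrt\Delta$. $\square$

### 4. Lemma 4

*Step 1: twisted operators.* For $\theta\in[-\pi,\pi]^r$, let $P_\theta f(x)=\hat{\mathbb E}_x[e^{i\theta\cdot N_1}f(X_1)]$. These operators are contractions of $L^2(\pi)$ and depend smoothly on $\theta$. We claim that for each $\varepsilon\in(0,1)$ there are $b$ and $\eta>0$ such that
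$$
\|P_\theta^b\|^2\le1-(1-\varepsilon)\,b\,\min\{\theta\cdot\Sigma\theta,\eta\}\qquad\text{for all }\theta. \tag{A4}
$$

The operator $P_0$ has norm at most $1-\kappa$ on functions of mean zero. For small $\theta$, perturbation theory [22] gives an eigenvalue $z_\theta$ of $P_\theta$ with $|z_\theta|^2=1-\theta\cdot\Sigma\theta+O(|\theta|^3)$. It also gives corresponding unit eigenvectors $e$ of $P_\theta$ and $e^*$ of its adjoint, both within $C|\theta|$ of the constant $1$. For $f\perp e$ and small $\theta$ we then have, uniformly in $b\ge1$,
$$
\|P_\theta^bf\|\le(1-\kappa/2)\|f\|,\qquad|\langle e,P_\theta^bf\rangle|\le|\langle e-e^*,P_\theta^bf\rangle|+|\langle e^*-e,f\rangle|\le C|\theta|\,\|f\|.
$$

Decompose a unit vector as a multiple of $e$ plus such an $f$, with $\|f\|=t$. As long as $|z_\theta|^{2b}\ge1-\kappa/4$, its image under $P_\theta^b$ has squared norm at most
$$
|z_\theta|^{2b}+C|\theta|t-\kappa t^2/4\le|z_\theta|^{2b}+C|\theta|^2 .
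$$
The constant does not depend on $b$. Taking $b$ large therefore proves (A4) near $\theta=0$.

For $\theta\ne0$, the kernel of $P_\theta$ has modulus at most $p(x,x')$, with strict inequality on a set of positive measure by (H3). The operator is compact, so its norm is attained. If $|\langle f,P_\theta f'\rangle|=1$ for unit vectors, then $\langle|f|,P_0|f'|\rangle=1$, which forces $|f|=|f'|=1$ and contradicts the strict inequality. Hence $\|P_\theta\|<1$. By continuity and compactness, (A4) holds everywhere once $\eta$ is small. We also take $\eta$ so small that $\Theta=\{\theta\cdot\Sigma\theta\le\eta\}$ lies inside the cube.

*Step 2: functions with small support.* Let $f\in\ell^2(\mathbb Z^r)$ have norm $1$ and at most $M$ nonzero values. We claim that, uniformly in $f$ as $M\to\infty$,
$$
\mathcal E(f):=\int_{[-\pi,\pi]^r}\min\{\theta\cdot\Sigma\theta,\eta\}\,|\hat f(\theta)|^2\frac{d\theta}{(2\pi)^r}\ge(2\lambda_*-o(1))M^{-2/r}. \tag{A5}
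$$
We use the Faber–Krahn inequality [23]. After a linear change of variables, it states that a function $\chi\in H^1(\mathbb R^r)$ vanishing outside a set of volume $V$ satisfies $\int\nabla\chi\cdot\Sigma\nabla\chi\ge2\lambda_*V^{-2/r}\int\chi^2$.

We may assume that $\mathcal E(f)\le2\lambda_*M^{-2/r}$. Let $f_0$ be the extension of $f$ that is constant on the unit cubes centered at lattice points. Let $f_1$ be the function on $\mathbb R^r$ with Fourier transform $\hat f\,\mathbf 1_\Theta$. The Fourier transform of $f_0$ is $\hat f(\theta)\rho(\theta)$, where $\rho(\theta)=\prod_i\frac{\sin(\theta_i/2)}{\theta_i/2}$. Therefore
$$
\|f_0-f_1\|_2^2\le2\int_{[-\pi,\pi]^r}(1-\rho\,\mathbf 1_\Theta)|\hat f|^2\frac{d\theta}{(2\pi)^r}\le C_\eta\,\mathcal E(f)\le\epsilon_M^2,
$$
where $\epsilon_M\to0$ is a constant multiple of $M^{-1/r}$.

Put $\chi=\big(|f_1|-\sqrt{\epsilon_M/M}\big)_+$. By Chebyshev's inequality, it vanishes outside a set of volume $M(1+\epsilon_M)$. Comparing it with the same truncation of $f_0$ gives $\|\chi\|_2\ge1-\sqrt{\epsilon_M}-\epsilon_M$. Finally, $\int\nabla\chi\cdot\Sigma\nabla\chi\le\mathcal E(f)$. The Faber–Krahn inequality now yields (A5).

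*Step 3: iteration.* Let $\mathcal P$ be the transition operator of $(X,N)$, acting on $L^2$ of $\pi$ times counting measure. The Fourier transform in $N$ turns it into $P_\theta$. Suppose that $\psi(x,\cdot)$ has at most $M$ nonzero values for each $x$. Then (A4), together with (A5) applied for each $x$, gives
$$
\|\mathcal P^b\psi\|\le e^{-b\lambda M^{-2/r}}\|\psi\|,
$$
provided that $\varepsilon$ is small and $M$ is large.

Let $\mathbf 1_j$ be the indicator of $\{(x,m):m\in\mathcal N_j(x)\}$. The probability in (11) is $\mathcal P^b\psi(x,0)$, with $\psi=\mathbf 1_1\mathcal P^b\mathbf 1_2\cdots\mathcal P^b\mathbf 1_J$. We have $\|\mathbf 1_J\|\le\sqrt M$, and the last display applies $J-1$ times. Moreover,
$$
|\mathcal P^b\psi(x,0)|^2\le\hat{\mathbb E}_x\sum_m\psi(X_b,m)^2\le\|\psi\|^2/\kappa .
$$
This proves (11). $\square$

## Appendix B: Diffusions, jump processes and Markov chains

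Assume $\sigma^2>0$. In all three cases, (H1) follows from Perron–Frobenius theory and the positivity of the transition density. The bound $v\ge v_0$ in (H2) can always be arranged, since doubling the unit of time replaces $v$ by $v+\hat Pv\ge\kappa\sigma^2$.

**Diffusions.** For smooth coefficients and an elliptic $D$ on the torus $\mathbb R^d/\mathbb Z^d$, the driven process is again a smooth elliptic diffusion [1]. The increment of $S$ over $[0,\frac12]$ is a bounded term plus a martingale with bounded quadratic variation, so it has Gaussian tails. Conditioning on $X_1$ multiplies the law of this half of the path by a bounded ratio of heat kernels. The second half is treated in the same way after time reversal. This gives (H2).

If $f$ is constant and $g$ is curl-free, then $g$ is a constant vector $g_0$ plus a gradient. Up to a constant and boundary terms, $s_1$ equals $g_0\cdot m$, where $m\in\mathbb Z^d$ is the winding vector. Every $m$ is possible for given endpoints. Thus (H3) holds, with $\alpha$ a basis of the group $g_0\cdot\mathbb Z^d$.

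**Jump processes.** Let $f$ be constant and fix a state $o$. Let $\Gamma\subset\mathbb R$ be the group generated by the sums of $g$ along closed walks at $o$. It is a subgroup of a finitely generated subgroup of $\mathbb R$, so it has a finite basis $\alpha$. If $\varphi(x)$ is the sum of $g$ along a chosen path from $o$ to $x$, then $g(x,x')-\varphi(x')+\varphi(x)\in\Gamma$. Given $X_0=X_1=o$, all closed walks are possible, including the empty one. This gives (H3).

**Markov chains.** For a primitive finite chain with increments $g(x,x')$, we take $n_0$ transitions as the unit of time, with $n_0$ large. The increments are bounded, so (H2) holds.

Let $\Gamma$ be generated by the differences between sums of $g$ along paths with equal lengths and equal endpoints, and let $\alpha$ be a basis of $\Gamma$. Modulo $\Gamma$, the sum along a path of length $n$ from $x$ to $x'$ is a function $\Phi_n(x,x')$. Comparing paths that end at a fixed state $o$ gives
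$$
g(x,x')\equiv\Phi_{n_0}(x,o)-\Phi_{n_0}(x',o)+\Phi_{n_0+1}(o,o)-\Phi_{n_0}(o,o)\pmod\Gamma .
$$
Finitely many differences generate $\Gamma$, and for large $n_0$ all of them are realized by closed walks of length $n_0$ at $o$. This gives (H3).

A controller of the original chain defines a controller of the grouped chain with the same memory and no larger cost. Conversely, a controller of the grouped chain can be run one transition at a time, at the same cost, by storing the transitions of the current group. This multiplies $M$ by a constant, so the bounds on $I_{M,\delta}(a)$ in Theorem 1 hold for the original chain as well.
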